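\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\op}{\mathrm{op}}

\title{On Sharp Conditions for Asymptotic Normality of the Separating Hill Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The tail of a multivariate distribution determines how severe rare joint events can be. For an elliptical distribution, its heaviness can be measured with the separating Hill estimator, which uses the $k$ largest estimated Mahalanobis distances. Existing proofs of asymptotic normality need the relative errors in location and scatter to be $o(k^{-1/2})$. We find the exact requirement, in a dimension $d$ that may depend on the sample size in any way. The usual normal limit holds for all estimators with relative location error at most $\delta$ and operator norm shape error at most $\varepsilon$ if and only if $k^{1/4}\delta\to0$ and $\min\{d^{3/2},d^{1/2}k^{1/4},k^{1/2}\}\,\varepsilon\to0$. In fixed dimension we also prove $\sqrt k$-consistency with no assumption on the scatter estimator, and asymptotic normality whenever the estimated shape has a nonrandom limit, correct or not.
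\end{abstract}

\section{Introduction}

Risk assessment in finance, insurance and the environmental sciences depends on how quickly the probabilities of large observations decay. For heavy tails the decay is described by a positive extreme value index $\gamma$. The estimator of \citet{Hill} recovers $\gamma$ from the $k$ largest of $n$ observations.

Multivariate observations have to be ordered before this estimator can be used. For elliptical distributions, \citet{DIV} order them by Mahalanobis distance, which leads to the separating Hill estimator. The distance involves an unknown location and scatter. \citet[Theorems 5 and 6]{HDI} proved, in fixed dimension, that consistent estimators of these parameters preserve consistency, and that estimators converging at the rate $\sqrt n$ preserve the normal limit. See also \citet{HDI19}.

Their proof compares each estimated order statistic with the true one. This approach has since been developed for latent variables by \citet{Virta}, for elliptical quantile regions by \citet{PIV24}, and for general approximation errors by \citet[Theorem 2]{Pere23} and \citet[Theorem 1 and its proof]{PIV25}. Let $\delta_n$ be the location error relative to the threshold, and let $\varepsilon_n$ be the relative error, in operator norm, of the shape, that is, of the scatter up to scale. The best condition for the normal limit that these results give is
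\begin{equation}\label{eq:old}
\sqrt k\,(\delta_n+\varepsilon_n)\to0 .
\end{equation}

We replace \eqref{eq:old} by a condition that is necessary and sufficient for the limit to hold for all estimators of the given accuracy. The dimension $d\geq2$ may vary freely with $n$. Our main result, Theorem \ref{thm:main}, gives the following requirements.
\begin{center}
\begin{tabular}{lll}
\toprule
Dimension & Location error $\delta_n$ & Shape error $\varepsilon_n$\\
\midrule
$d\le k^{1/4}$ & $o(k^{-1/4})$ & $o(d^{-3/2})$\\
$k^{1/4}\le d\le k^{1/2}$ & $o(k^{-1/4})$ & $o(d^{-1/2}k^{-1/4})$\\
$d\ge k^{1/2}$ & $o(k^{-1/4})$ & $o(k^{-1/2})$\\
\bottomrule
\end{tabular}
\end{center}
The estimators may depend on the sample arbitrarily, and no density is assumed. In fixed dimension the shape needs no rate of convergence, and Theorem \ref{thm:fixed} describes what happens when it is not even consistent.

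Section \ref{sec:hill} recalls the Hill estimator and states the tail condition. Section \ref{sec:known} recalls the separating Hill estimator. Section \ref{sec:estimated} contains three lemmas, followed by the two theorems.

\section{Hill estimator and the second order condition}\label{sec:hill}

Let $\mathcal R\ge0$ have distribution function $F$. Write $\bar F=1-F$ and $U(t)=\inf\{x:\bar F(x)\le1/t\}$. The extreme value index of $F$ is $\gamma>0$ exactly when $\bar F$ is regularly varying with index $-\alpha$, where $\alpha=1/\gamma$. For observations $s_{(1)}\ge\dots\ge s_{(n)}\ge0$, the Hill estimator is
\[
\frac1k\sum_{i=1}^k\log\frac{s_{(i)}}{s_{(k+1)}},
\]
taken to be zero if $s_{(k+1)}=0$. We always assume that $k=k_n\to\infty$ and $k/n\to0$. The estimator is then consistent \citep{Mason}.

The standard assumption for a limiting distribution is that, for some $\rho\le0$ and some function $A$ of constant sign tending to zero,
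\begin{equation}\label{eq:2rv}
\lim_{t\to\infty}\frac{U(tx)/U(t)-x^\gamma}{A(t)}=x^\gamma\,\frac{x^\rho-1}{\rho}\quad(x>0),
\qquad \sqrt k\,A(n/k)\to\lambda\in\R .
\end{equation}
The error of the Hill estimator, multiplied by $\sqrt k$, then converges in distribution to $\mathcal N(\lambda/(1-\rho),\gamma^2)$ \citep[Theorem 3.2.5]{dHF}. \citet{HDI} phrase their hypothesis through extended regular variation. We read it in the form \eqref{eq:2rv}, to which this bias corresponds.

When the dimension grows, $F$ should be allowed to depend on $n$. We therefore use a more general condition.

\begin{definition}
Condition (T) holds if there are $u_n>0$, $\lambda\in\R$, $\rho\le0$ and $0<\beta<\alpha$ such that the functions
\[
g_n(y)=\sqrt k\left(\frac nk\bar F(u_ne^y)-e^{-\alpha y}\right),\qquad
g(y)=\lambda\alpha^2e^{-\alpha y}\int_0^ye^{\alpha\rho s}\,ds
\]
satisfy $\sup_{y\ge y_0}e^{\beta y}|g_n(y)-g(y)|\to0$ for every $y_0\in\R$.
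\end{definition}

For fixed $F$, \eqref{eq:2rv} implies (T) with $u_n=U(n/k)$. Indeed, the version of \eqref{eq:2rv} for $\bar F$ and its uniform bound \citep[Theorems 2.3.9 and B.2.18]{dHF} give the required convergence with $1/\bar F(u_n)$ in place of $n/k$. The inequalities $\bar F(u_n)\le k/n\le\bar F(u_ne^{-1/k})$ then show that $n\bar F(u_n)/k=1+o(k^{-1/2})$.

Note that $g(0)=0$, and that $g$ and $g'$ are $O(e^{-\beta y})$ on each half-line $[y_0,\infty)$. Integration by parts gives
\begin{equation}\label{eq:g}
\int_y^\infty g(s)\,ds-\gamma g(y)=\frac{\lambda}{1-\rho}\,e^{-\alpha(1-\rho)y}.
\end{equation}

\section{Separating Hill estimator under known parameters}\label{sec:known}

Let $X_1,\dots,X_n$ be independent copies of the elliptical vector
\begin{equation}\label{eq:model}
X=\mu+\mathcal R\,\Sigma^{1/2}S\in\R^d,\qquad d\ge2 .
\end{equation}
Here $\Sigma$ is positive definite, and $S$ is uniform on the unit sphere and independent of the generating variate $\mathcal R$. Unless stated otherwise, $d$, $\mu$, $\Sigma$ and $F$ may depend on $n$.

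For example, the multivariate $t$ distribution with $\alpha$ degrees of freedom has $\mathcal R=(\alpha\chi^2_d/\chi^2_\alpha)^{1/2}$. Conditioning on the numerator gives $P(\mathcal R>x\sqrt d)=c_dx^{-\alpha}(1+O(x^{-2}))$ uniformly in $d$, with $c_d$ bounded away from zero and infinity. Hence (T) holds with $\lambda=0$, for any sequence of dimensions, if $\sqrt k(k/n)^{2\gamma}\to0$.

\begin{definition}
Given a vector $\hat\mu$ and a positive definite matrix $\hat\Sigma$, the separating Hill estimator $\hat H$ is the Hill estimator of the distances $\{(X_i-\hat\mu)^T\hat\Sigma^{-1}(X_i-\hat\mu)\}^{1/2}$, $1\le i\le n$.
\end{definition}

At the true parameters the distances are the generating variates $\mathcal R_i$, so the univariate theory applies \citep{DIV}. We write $H_0$ for the estimator in this case. Multiplying $\hat\Sigma$ by a positive number does not change $\hat H$.

\section{Separating Hill estimator under estimated parameters}\label{sec:estimated}

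Put $Z_i=\mathcal R_iS_i/u_n$ and $Y_i=\log|Z_i|$. For $\theta=(m,Q)$, with $m\in\R^d$ and $Q\neq0$ positive semidefinite, define
\[
D_\theta(z)=\{(z-m)^TQ(z-m)\}^{1/2},
\]
and let $H(\theta)$ be the Hill estimator of the $D_\theta(Z_i)$. Then $\hat H=H(\hat m,\hat Q)$, where
\begin{equation}\label{eq:errors}
\hat m=\Sigma^{-1/2}(\hat\mu-\mu)/u_n,\qquad \hat Q\propto\Sigma^{1/2}\hat\Sigma^{-1}\Sigma^{1/2}.
\end{equation}
Except in Theorem \ref{thm:fixed}, we scale $\hat Q$ to have trace $d$. The \emph{location error} is $\hat m$ and the \emph{shape error} is $\hat Q-I$. The letter $\Delta$ always denotes a symmetric matrix of trace zero. The subscript $0$ refers to $\theta=(0,I)$.

As is customary in the univariate theory, we express the estimator through tail sums. Let
\[
N_\theta(t)=\frac1k\sum_{i=1}^n\1\{\log D_\theta(Z_i)>t\},\qquad
L_\theta(t)=\frac1k\sum_{i=1}^n(\log D_\theta(Z_i)-t)_+ ,
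\]
and put $\Psi_\theta=L_\theta-\gamma N_\theta$ and $G_\theta=\E N_\theta$. Thus $\E L_\theta(t)=\int_t^\infty G_\theta$. A tilde denotes centering, as in $\tilde N_\theta=N_\theta-G_\theta$. Centering is done before any random argument is substituted.

Let $t_\theta$ be the $(k+1)$th largest of the $\log D_\theta(Z_i)$. When it is finite, $H(\theta)=L_\theta(t_\theta)$ and $N_\theta(t_\theta)\le1<N_\theta(t_\theta-)$. Therefore, even if there are ties,
\begin{equation}\label{eq:sandwich}
\Psi_\theta(t_\theta-)\le H(\theta)-\gamma\le\Psi_\theta(t_\theta).
\end{equation}
Suppose that $\theta$ is nonrandom and that $G_\theta(y)\to e^{-\alpha y}$ for $y\ge0$, with a uniform bound $O(e^{-\beta y})$. Since $\int_0^\infty(y-\gamma)^2\alpha e^{-\alpha y}dy=\gamma^2$, Lyapunov's theorem with third moments gives
\begin{equation}\label{eq:clt}
\sqrt k\,\tilde\Psi_\theta(0)\to_D\mathcal N(0,\gamma^2).
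\end{equation}

Our strategy rests on two cancellations in the mean. A fixed shape error multiplies $\mathcal R$ by an independent factor, which preserves a power tail, as in the lemma of \citet{Breiman}. A fixed location error has no first order effect, by symmetry. The main task is to determine when these cancellations survive for errors that depend on the data.

\subsection{Controlling the tail sums}

Condition (T) is assumed in all three lemmas. Unless stated otherwise, the positive constants $c,C$ depend only on $\gamma,\lambda,\rho,\beta$, and they may change between occurrences. In particular, they do not depend on $d$.

\begin{lemma}\label{lem:mean}
Fix $K$. Let $\theta=(m,Q)$ with $\|Q\|_\op\le K$, and put $q=S^TQS$. Uniformly in $Q$, in sufficiently small $|m|$ and in $|t|\le1$,
\begin{align*}
\sqrt k\,\E\Psi_\theta(t)={}&\frac{\lambda}{1-\rho}e^{-\alpha(1-\rho)t}\,\E q^{\alpha(1-\rho)/2}-\sqrt k\,B_\theta e^{-(\alpha+2)t}\\
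&+O(\sqrt k|m|^3+|m|)+o(1),
\end{align*}
where $0\le B_\theta\le C|m|^2$ and $B_{(m,I)}=|m|^2(1+\alpha/d)/(\alpha+2)$. The constants may depend on $K$.
\end{lemma}

\begin{proof}
Almost surely $q>0$. Put $v=m^TQm$ and $w=m^TQS/\sqrt q$. Then $w^2\le v\le K|m|^2$ and $D_\theta(Z)^2=(|Z|\sqrt q-w)^2+v-w^2$. For $y\ge-1$ and small $|m|$ we have $v<e^{2y}$. Solving the quadratic inequality $D_\theta(Z)>e^y$ therefore gives
\[
G_\theta(y)=\E\,G_0\big(y-\tfrac12\log q+\zeta\big),\qquad
e^\zeta=we^{-y}+\sqrt{1-(v-w^2)e^{-2y}} .
\]
Here $\zeta=O(|m|)$, and Taylor's formula yields
\[
e^{-\alpha\zeta}=1-\alpha we^{-y}+\tfrac\alpha2(v+\alpha w^2)e^{-2y}+O(|m|^3).
\]
Since $q$ is even in $S$ and $w$ is odd, $\E[q^{\alpha/2}w]=0$. Set $B_\theta=\E[q^{\alpha/2}(v+\alpha w^2)]/(\alpha+2)$. As $G_0(y)=e^{-\alpha y}+k^{-1/2}g_n(y)$, we obtain
\begin{align*}
G_\theta(y)={}&e^{-\alpha y}\Big\{\E q^{\alpha/2}+\tfrac{\alpha(\alpha+2)}2B_\theta e^{-2y}+O(|m|^3)\Big\}\\
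&+k^{-1/2}\Big\{\E g\big(y-\tfrac12\log q\big)+e^{-\beta y}\big(O(|m|)+o(1)\big)\Big\}.
\end{align*}
Insert this into $\E\Psi_\theta(t)=\int_t^\infty G_\theta-\gamma G_\theta(t)$. The term containing $\E q^{\alpha/2}$ cancels, and \eqref{eq:g} gives the claim.
\end{proof}

For the fluctuations we use four standard facts. All suprema below are of Borel functions over Euclidean parameter sets, so they are measurable on the completed probability space.

\begin{itemize}
\item[(F1)] Let $\Phi$ take values in a Euclidean space, and let each $\varphi_z$ be $K$-Lipschitz with $\varphi_z(0)=0$. Put $V_\omega=\sum_i\varphi_{Z_i}(\langle\omega,\Phi(Z_i)\rangle)$. Symmetrization and contraction \citep[Lemma 6.3 and Theorem 4.12]{LT} give
\[
\Big\|\sup_{|\omega|\le r}|V_\omega-\E V_\omega|\Big\|_{L^2}\le4Kr\,(n\E|\Phi(Z)|^2)^{1/2}.
\]
\item[(F2)] Let $h\ge1$. Consider at most $e^h$ sums $V_j$, each with independent terms in $[-1,1]$ and variance at most $v$. By Bernstein's inequality and a union bound, $\|\max_j|V_j-\E V_j|\|_{L^2}\le C(\sqrt{vh}+h)$.
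\item[(F3)] For a class $\mathcal C$ of sets, $W=\sup_{B\in\mathcal C}\#\{i:Z_i\in B\}$ is self-bounding, so $\log\E e^W\le(e-1)\E W$ \citep[Theorem 6.12]{BLM}. Hence at most $e^h$ such variables, $h\ge1$, satisfy $\|\max_jW_j\|_{L^2}\le C(\max_j\E W_j+h)$.
\item[(F4)] We have $\E(b^TS)^2=|b|^2/d$, $\E S^T\Delta S=0$ and $\E(S^T\Delta S)^2=2\|\Delta\|_F^2/(d(d+2))$, where $\|\cdot\|_F$ is the Frobenius norm. Moreover, $\E\|\sum_{i\le N}(S_iS_i^T-I/d)\|_\op\le C(\sqrt{N/d}+1)$ for every $N$ \citep[Theorems 3.4.6 and 4.7.1]{Versh}.
\end{itemize}

From now on, $\tau>0$ is a sufficiently small fixed number, and $n$ is sufficiently large depending on $\tau$. In particular, $\tau k>1$. The constants $c,C$ do not depend on $\tau$. Define
\[
\eta=\sqrt{\tau/k},\qquad r(p)=\frac{\tau}{\min\{\sqrt p,(\tau k)^{1/4}\}}\le\tau\quad(p\ge1).
\]
With $e_1$ the first coordinate vector, let
\[
\Theta_\tau=\{(m,I+\Delta):|m|\le r(d),\ \|\Delta\|_F\le r(d^2)\}\cup\{(xe_1,I):|x|\le\tau\}.
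\]

The next lemma must be free of logarithmic factors to give a sharp theorem. We chain down to the scale $\eta$ and count the remaining sign changes directly. Bounding such a count by a Lipschitz substitute is an idea used for hyperplane tessellations by \citet{PV}.

\begin{lemma}\label{lem:fluct}
With suprema over $\theta\in\Theta_\tau$ and $|t|\le3\tau$,
\[
\big\|\sup|\tilde L_\theta(t)-\tilde L_0(0)|\big\|_{L^2}\le\frac{C\tau}{\sqrt k},\qquad
\big\|\sup|\tilde N_\theta(t)-\tilde N_0(0)|\big\|_{L^2}\le\frac{C\sqrt\tau}{\sqrt k}.
\]
\end{lemma}

\begin{proof}
Write $Q=I+\Delta$, $b=Qm$ and $v=m^TQm$. Points with $|z|<1/2$ contribute to none of the sums. For $|z|\ge1/2$ we have $e^{-2t}D_\theta(z)^2=|z|^2(1+\langle\omega,\Phi(z)\rangle)$, where
\[
\Phi(z)=\frac{(zz^T,-2z,1,|z|^2)}{|z|^2}\1\{|z|\ge\tfrac12\},\qquad
\omega=e^{-2t}(\Delta,b,v,1-e^{2t}).
\]
Here $|\omega|\le C\tau$, $|\Phi|\le C$ and $n\E|\Phi(Z)|^2\le Ck$. The function $\varphi_z(y)=(\log|z|+\frac12\log(1+y))_+-(\log|z|)_+$ is $1$-Lipschitz on $[-1/2,1/2]$. Thus (F1) gives the first bound. The second takes three steps.

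\emph{Step 1: a linear parametrization.} The inequality $\log D_\theta(z)>t$ is equivalent to $f_\omega(z)>0$, where now
\[
f_\omega(z)=|z|^2-1+z^T\Delta z-2b^Tz+s,\qquad \omega=(\omega_1,\omega_2,\omega_3)=(\Delta,b,s),
\]
and $s=v+1-e^{2t}$. Let $p_1=d^2$ and $p_3=1$. We treat the two parts of $\Theta_\tau$ separately, with $p_2=d$ for the first part and $p_2=1$ for the second. In either case $\omega$ lies in a product $\Omega$ of three centered Euclidean balls, the $l$th of radius $7r(p_l)$ and of dimension at most $p_l$. Put $\sigma(\omega)=\max_l|\omega_l|/\sqrt{p_l}$.

Outside the annulus $\mathcal A=\{1/2\le|z|\le2\}$, all the $f_\omega$, $\omega\in\Omega$, have the same sign. On $\mathcal A$ their radial derivatives are at least $1/2$. By (T), an interval $\mathcal I\subset[-1,1]$ satisfies $nP(Y\in\mathcal I)\le Ck(|\mathcal I|+\eta)$. Since $Y$ and $S$ are independent,
\begin{equation}\label{eq:shell}
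nP\big(Z\in\mathcal A,\ |f_\omega(Z)|\le x\,\big|\,S\big)\le Ck(x+\eta)
\end{equation}
for any $x\ge0$, which may depend on $S$. For $Z\in\mathcal A$,
\[
|f_\omega(Z)-f_{\omega'}(Z)|\le\chi(S):=4|S^T(\Delta-\Delta')S|+4|(b-b')^TS|+|s-s'|,
\]
and $\|\chi(S)\|_{L^2}\le C\sigma(\omega-\omega')$ by (F4). Let $B(\omega,\omega')$ be the set where exactly one of $f_\omega,f_{\omega'}$ is positive. It is contained in $\mathcal A\cap\{|f_{\omega'}|\le|f_\omega-f_{\omega'}|\}$. Taking $x=\chi(S)$ in \eqref{eq:shell} gives
\begin{equation}\label{eq:differ}
nP(Z\in B(\omega,\omega'))\le Ck\,(\sigma(\omega-\omega')+\eta).
\end{equation}

\emph{Step 2: chaining.} Let $J$ be the least integer with $2^J\ge\sqrt{\tau k}$, so that $\eta/2<\tau2^{-J}\le\eta$. For $0\le j\le J$, define $\pi_j:\Omega\to\Omega$ block by block.

If $p_l\ge2^j$, replace $\omega_l$ by zero. In this case $r(p_l)\le\sqrt2\,\tau2^{-j/2}$. If $p_l<2^j$, replace $\omega_l$ by a nearest point of a net of the ball with mesh $\tau2^{-j}\sqrt{p_l}$. In this case $7r(p_l)\le10\tau/\sqrt{p_l}$, so the net can be chosen with at most $(1+20\cdot2^j/p_l)^{p_l}\le\exp(5\sqrt{p_l2^j})$ points.

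It follows that $\pi_0=0$,
\begin{equation}\label{eq:net}
\sigma(\omega-\pi_j\omega)\le C\tau2^{-j},\qquad|\omega-\pi_j\omega|\le C\tau2^{-j/2},
\end{equation}
and
\[
\log\#\pi_j\Omega\le h_j:=5\sum_{l:\,p_l<2^j}\sqrt{p_l2^j}.
\]
For $j\ge1$ we have $1\le h_j\le15\cdot2^j$, and there are at most $e^{2h_j}$ pairs $(\pi_j\omega,\pi_{j-1}\omega)$. Let $V_\omega$ be the centered version of $\#\{i:f_\omega(Z_i)>0\}$. By \eqref{eq:differ} and \eqref{eq:net}, $V_{\pi_j\omega}-V_{\pi_{j-1}\omega}$ has variance at most $Ck\tau2^{-j}$. Hence (F2) gives
\begin{equation}\label{eq:chain}
\Big\|\sup_\omega|V_{\pi_J\omega}-V_0|\Big\|_{L^2}\le C\sum_{j=1}^J\Big(\sqrt{k\tau2^{-j}h_j}+h_j\Big)\le C\sqrt{\tau k}.
\end{equation}
The last inequality uses $\sum_j(2^{-j}h_j)^{1/2}\le C\sum_l\sum_{j:\,2^j>p_l}(p_l2^{-j})^{1/4}\le C$.

\emph{Step 3: the remaining sign changes.} For $\omega'\in\pi_J\Omega$, put
\[
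W_{\omega'}=\sup_{\omega:\,\pi_J\omega=\omega'}\#\{i:Z_i\in B(\omega,\omega')\}.
\]
In this supremum, $\sigma(\omega-\omega')\le C\eta$ and $|\omega-\omega'|\le C\sqrt{\tau\eta}$ by \eqref{eq:net}. Let $\varphi(y)=\min\{y^2,1\}$ and $\mathcal A_x=\mathcal A\cap\{x<|f_{\omega'}|\le2x\}$. Then
\[
\1_{B(\omega,\omega')}\le\1_{\mathcal A\cap\{|f_{\omega'}|\le\eta\}}+\sum_{x\in\{\eta,2\eta,4\eta,\dots\}}\1_{\mathcal A_x}\,\varphi\Big(\frac{f_\omega-f_{\omega'}}x\Big).
\]
Sum this over the sample. By \eqref{eq:shell}, the first term has mean at most $Ck\eta$. The term indexed by $x$ has mean at most $Ckx\,\E\chi(S)^2/x^2\le Ck\eta^2/x$.

To bound its fluctuation, apply (F1) with $K=2/x$ and $\Phi(z)=(zz^T,-2z,1)\1_{\mathcal A_x}(z)$, for which $n\E|\Phi(Z)|^2\le Ckx$. The expected supremum of the centered term is then at most $C\sqrt{\tau k\eta/x}$. Both bounds are geometric in $x$, and $k\eta=\sqrt{\tau k}$. Thus $\E W_{\omega'}\le C\sqrt{\tau k}$.

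Since $h_J\le C\sqrt{\tau k}$, (F3) gives $\|\max_{\omega'}W_{\omega'}\|_{L^2}\le C\sqrt{\tau k}$. Finally, $|V_\omega-V_{\pi_J\omega}|\le W_{\pi_J\omega}+Ck\eta$ by \eqref{eq:differ}. Combining this with \eqref{eq:chain} and dividing by $k$ proves the second bound.
\end{proof}

\subsection{Constructing an unfavorable shape}

Lemma \ref{lem:fluct} allows the count to change by order $\sqrt{\tau/k}$, but the sum of excesses only by order $\tau/\sqrt k$. We show that the larger order is attained. The shape is fitted to the directions of the observations near the threshold, so that each of them increases its own distance. A similar effect of an observation on its own residual is known in high-dimensional regression \citep{Portnoy,Mammen}.

\begin{lemma}\label{lem:bad}
Let $r=r(d^2)$ and $\mathcal D=\{\Delta:\|\Delta\|_F\le r,\ \|\Delta\|_\op\le r/\sqrt d+\eta\}$. There is a measurable function $\hat\Delta$ of $Z_1,\dots,Z_n$, with values in $\mathcal D$, such that
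\[
P\big(H(0,I+\hat\Delta)\le H_0-c\eta\big)\ge c\sqrt\tau
\]
for every sufficiently small $\tau$ and all sufficiently large $n$.
\end{lemma}

\begin{proof}
\emph{Step 1: the construction.} For $\Delta\in\mathcal D$ put $q=1+S^T\Delta S$,
\[
\ell(\Delta)=\gamma\log\E q^{\alpha/2},\qquad\xi_\Delta(S)=\tfrac12\log q-\ell(\Delta).
\]
The derivative of $\ell$ in a trace-zero direction $\Delta_1$ is $\E[(q^{\alpha/2-1}-1)S^T\Delta_1S]/(2\E q^{\alpha/2})$. By (F4) and the Cauchy--Schwarz inequality, $\ell$ is therefore $C\tau d^{-2}$-Lipschitz on $\mathcal D$ in the Frobenius norm. Consequently $|\xi_\Delta|\le\tau$ and $\|\xi_\Delta(S)\|_{L^2}\le Cr/d$. As $\E e^{\alpha\xi_\Delta(S)}=1$, condition (T) gives
\begin{equation}\label{eq:Gshape}
G_{(0,I+\Delta)}(\ell(\Delta)+y)=e^{-\alpha y}+k^{-1/2}\{g(y)+O(\tau e^{-\beta y})\}
\end{equation}
uniformly in $y\ge0$ and $\Delta\in\mathcal D$.

The definition of $r$ implies $\max\{r/d,\eta\}\le r^2/\tau\le r\le\tau$. Put $h=Kr^2/\tau$, so that $\eta\le h\le K\tau$. By Chebyshev's inequality we can choose $K\ge1$, independently of $\tau$, such that $P(|\xi_\Delta(S)|>h/2)\le1/4$ for all $\Delta\in\mathcal D$. Define
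\[
\phi_i=S_iS_i^T-I/d,\qquad\Gamma=\sum_{i=1}^n\1\{|Y_i|\le h\}\,\phi_i,
\]
and let $\Gamma'$ be the same sum without $i=1$. The expected number of nonzero terms is at most $Ckh$, and $\eta\sqrt{kh}=\sqrt Kr$. Given the radii, the $\phi_i$ are independent and centered, with $\|\phi_i\|_F\le1$. Together with (F4), this gives
\[
\E\|\eta\Gamma'\|_F\le Cr,\qquad\E\|\eta\Gamma'\|_\op\le C(r/\sqrt d+\eta).
\]
Choose a constant $c_1\in(0,1/2]$, independently of $\tau$, such that $a=c_1\eta$ satisfies $P(a\Gamma'\in\frac12\mathcal D)\ge3/4$. Note that $a\phi_1\in\frac12\mathcal D$ always. Let $\Pi$ be the Frobenius projection onto the closed convex set $\mathcal D$, and put
\[
\hat\Delta=\Pi(a\Gamma),\qquad\Delta'=\Pi(a\Gamma'),\qquad x=a/60 .
\]
Write $\hat\theta=(0,I+\hat\Delta)$ and $\hat t=\ell(\hat\Delta)+x$. Then $\hat\theta\in\Theta_\tau$ and $|\hat t|\le3\tau$. We will repeatedly use that $\tau/\sqrt k\le C\sqrt\tau\,x$ is small compared with $x$.

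\emph{Step 2: the number of exceedances increases.} Let $M=\#\{i:Y_i>0\}$ and
\[
W=kN_{\hat\theta}(\hat t)-M=\#\{i:Y_i+\xi_{\hat\Delta}(S_i)>x\}-M.
\]
Put $\xi'=\xi_{\Delta'}(S_1)$ and $\mathcal B=\{a\Gamma'\in\frac12\mathcal D,\ |\xi'|\le h/2\}$. Since $\Gamma'$ is independent of $(Y_1,S_1)$, we have $P(\mathcal B)\ge1/2$, and $(\xi',\1_{\mathcal B})$ is independent of $Y_1$.

Projection onto a convex set is monotone and $1$-Lipschitz. Hence
\[
S_1^T(\hat\Delta-\Delta')S_1=\langle\phi_1,\hat\Delta-\Delta'\rangle\ge0,\qquad|\ell(\hat\Delta)-\ell(\Delta')|\le C\tau a\le x .
\]
On $\mathcal B\cap\{|Y_1|\le h\}$, both $a\Gamma$ and $a\Gamma'$ lie in $\mathcal D$, so the inner product equals $a(1-1/d)\ge a/2$. The derivative of $\frac12\log(1+y)$ is at least $1/3$ for $|y|\le1/2$. Therefore
\[
\xi_{\hat\Delta}(S_1)\ge\xi'-x+10x\,\1_{\mathcal B}\1\{|Y_1|\le h\}.
\]
It follows that $\{Y_1+\xi_{\hat\Delta}(S_1)>x\}$ contains the disjoint events
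\[
\{Y_1+\xi'>2x\}\quad\text{and}\quad\mathcal B\cap\{-8x<Y_1+\xi'\le2x\},
\]
because $|Y_1|\le h/2+8x\le h$ on the second one.

By \eqref{eq:Gshape}, applied conditionally on $\Delta'$, the first event has probability at least $(k/n)(1-2\alpha x-C\tau/\sqrt k)$. Since $|g_n|\le C\tau$ on $[-h,h]$, the second has probability at least $(k/n)(5\alpha xe^{-\alpha h}-C\tau/\sqrt k)$. Also $\E M=k+o(\sqrt k)$. By exchangeability, $\E W\ge\alpha kx$ for small $\tau$.

On the other hand, Lemma \ref{lem:fluct} and \eqref{eq:Gshape} give $\|W\|_{L^2}\le C\sqrt{\tau k}\le Ckx$. The inequality $\frac12\E W\le\|W\|_{L^2}P(W\ge\frac12\E W)^{1/2}$ now yields
\begin{equation}\label{eq:PZ}
P(W\ge\alpha kx/2)\ge c_2>0,
\end{equation}
with $c_2$ independent of $\tau$.

\emph{Step 3: the threshold moves.} Let $\mathcal F$ be the $\sigma$-field generated by the vectors $Z_i\1\{Z_i\in\mathcal A\}$, where $\mathcal A=\{1/2\le|z|\le2\}$. Both $\hat\Delta$ and $W$ are $\mathcal F$-measurable. Given $\mathcal F$, the variable $M$ is a constant plus the binomial variable $\#\{i:|Z_i|>2\}$, whose conditional variance is $2^{-\alpha}k(1+o_P(1))$. Moreover,
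\[
\E\big(\E(M\mid\mathcal F)-k\big)^2\le\E(M-k)^2\le Ck .
\]
Thus, outside an $\mathcal F$-measurable event of probability at most $c_2/2$, the conditional mean of $M$ is within $C\sqrt k$ of $k$, and its conditional variance lies between $ck$ and $k$. There the Berry--Esseen theorem gives
\[
P(k-\alpha kx/2<M\le k\mid\mathcal F)\ge c\sqrt\tau ,
\]
since the interval has length of order $\sqrt{\tau k}$. Together with \eqref{eq:PZ}, this shows that $P(M\le k<M+W)\ge c\sqrt\tau$.

On this event, $t_0\le0$ and $t_{\hat\theta}>\hat t$. The functions $L_\theta$ are nonincreasing. Hence, unless $t_0=-\infty$, which has probability $o(1)$,
\[
H(\hat\theta)-H_0\le L_{\hat\theta}(\hat t)-L_0(0).
\]
By integrating \eqref{eq:Gshape}, the right side equals
\[
\gamma(e^{-\alpha x}-1)+O(\tau/\sqrt k)+\big(\tilde L_{\hat\theta}(\hat t)-\tilde L_0(0)\big).
\]
The first two terms add up to at most $-x/2$. By Lemma \ref{lem:fluct}, the last term exceeds $x/4$ with probability at most $C\tau^2/(kx^2)\le C\tau$. So $H(\hat\theta)\le H_0-x/4$ with probability at least $c\sqrt\tau-C\tau-o(1)$. For small $\tau$ this proves the claim.
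\end{proof}

\subsection{Asymptotic properties and sharp conditions}

We begin with a fixed distribution, the setting of \citet{HDI}. Here the scatter estimator can be arbitrary. Let $\mathcal Q$ be the set of positive semidefinite matrices with $\E(S^TQS)^{\alpha/2}=1$. It is compact, because this expectation is continuous, homogeneous and positive for $Q\ne0$. The proof uses a tail process indexed by $\mathcal Q$. Tail processes indexed by weights and marginal scalings are used in a similar way by \citet{OW}.

\begin{theorem}\label{thm:fixed}
Let the distribution \eqref{eq:model} be fixed, with extreme value index $\gamma>0$, and put $u_n=U(n/k)$. Let $\hat\Sigma$ be any positive definite estimator, and scale $\hat Q$ in \eqref{eq:errors} to lie in $\mathcal Q$.
\begin{itemize}
\item[(i)] If $\hat\mu-\mu=o_P(u_n)$, then $\hat H\to_P\gamma$.
\item[(ii)] If \eqref{eq:2rv} holds and $\hat\mu-\mu=o_P(k^{-1/4}u_n)$, then $\sqrt k(\hat H-\gamma)=O_P(1)$. If also $\hat Q\to_PQ$ for a nonrandom, possibly singular $Q$, then
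\[
\sqrt k(\hat H-\gamma)\to_D\mathcal N\Big(\frac{\lambda}{1-\rho}\,\E(S^TQS)^{\alpha(1-\rho)/2},\ \gamma^2\Big).
\]
\end{itemize}
\end{theorem}

\begin{proof}
In this proof the constants may depend on the distribution. Regular variation and Potter's bounds give $G_0(y)\to e^{-\alpha y}$ for all $y$, and $G_0(y)\le Ce^{-\beta y}$ for $y\ge0$ and a fixed $\beta\in(0,\alpha)$. Hence the measures $\nu_n=(n/k)P(Z\in\cdot)$ converge weakly, outside each ball around the origin, to an absolutely continuous measure.

Consider the functions $\1\{\log D_\theta>t\}$ and $(\log D_\theta-t)_+$, indexed by the compact set $|m|\le m_0$, $Q\in\mathcal Q$, $|t|\le1$. For a small fixed $m_0$ they have three properties.

First, they have an envelope $C(1+(\log|z|)_+)\1\{|z|>c\}$, whose third moments under $\nu_n$ are bounded. Second, each family is a fixed monotone transform of the quadratic polynomials $e^{-2t}D_\theta^2$, so it is a VC-subgraph class \citep[Lemmas 2.6.15 and 2.6.18]{vdVW}. Third, if $(\theta_n,t_n)\to(\theta,t)$, the functions converge locally uniformly off the Lebesgue null set $\{D_\theta=e^t\}$. By the weak convergence and the envelope bound, their $L^2(\nu_n)$ distance from the limit function tends to zero.

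These properties give the Lindeberg, entropy and continuity hypotheses of the equicontinuity theorem for triangular arrays \citep[Theorem 2.11.1]{vdVW}. Thus $\sqrt k\tilde N$ and $\sqrt k\tilde L$ are asymptotically uniformly equicontinuous in probability on the index set. Their variances are bounded, so their suprema are $O_P(1)$.

The third property and the scaling of $\mathcal Q$ also give $G_\theta(t)\to e^{-\alpha t}$ and $\E L_\theta(t)\to\gamma e^{-\alpha t}$, uniformly in $Q$ and $t$, as $n\to\infty$ and $m\to0$. In (i), the parameter $\hat\theta=(\hat m,\hat Q)$ has $\hat m\to_P0$. It follows that $t_{\hat\theta}\to_P0$ and $\hat H=L_{\hat\theta}(t_{\hat\theta})\to_P\gamma$.

In (ii) we have $\sqrt k|\hat m|^2\to_P0$. Put $b(Q)=\E(S^TQS)^{\alpha(1-\rho)/2}$, which is continuous on $\mathcal Q$. By \eqref{eq:sandwich}, Lemma \ref{lem:mean} and equicontinuity,
\[
\sqrt k(\hat H-\gamma)=\sqrt k\,\tilde\Psi_{(0,\hat Q)}(0)+\frac{\lambda}{1-\rho}\,b(\hat Q)+o_P(1).
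\]
This is $O_P(1)$. If $\hat Q\to_PQ$, we may replace $\hat Q$ by $Q$ and apply \eqref{eq:clt}.
\end{proof}

A wrong limiting shape thus leaves the variance unchanged. It multiplies the bias by a factor that is at least one, by Jensen's inequality. For a consistent shape estimator the factor is one. For example, the sample mean and covariance matrix may be used as soon as $\E\mathcal R^2<\infty$, whereas the $\sqrt n$ assumption of \citet{HDI} calls for fourth moments.

We now turn to the main result, in which the dimension is unrestricted. Define
\[
\kappa_F=\min\{d,k^{1/4}\},\qquad
\kappa_\op=\min\{d^{3/2},\,d^{1/2}k^{1/4},\,k^{1/2}\}=\min\{\sqrt d\,\kappa_F,\sqrt k\}.
\]

\begin{theorem}\label{thm:main}
Assume \eqref{eq:model} and (T), with any sequence of dimensions $d=d_n\ge2$. Let $*$ stand for either $\op$ or $F$. Given $\delta_n,\varepsilon_n\ge0$, let $\mathcal E_n$ be the set of pairs $(m,Q)$ such that $Q$ is positive definite with trace $d$, $|m|\le\delta_n$ and $\|Q-I\|_*\le\varepsilon_n$. The following statements are equivalent.
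\begin{itemize}
\item[(a)] $k^{1/4}\delta_n\to0$ and $\kappa_*\varepsilon_n\to0$.
\item[(b)] $\sqrt k\,\sup_{\theta\in\mathcal E_n}|H(\theta)-H_0|\to_P0$.
\item[(c)] For all measurable functions $\hat\mu,\hat\Sigma$ of the sample such that $P((\hat m,\hat Q)\in\mathcal E_n)\to1$,
\[
\sqrt k(\hat H-\gamma)\to_D\mathcal N\Big(\frac{\lambda}{1-\rho},\gamma^2\Big).
\]
\end{itemize}
In particular, this limit holds whenever $k^{1/4}|\hat m|\to_P0$ and $\kappa_*\|\hat Q-I\|_*\to_P0$.
\end{theorem}

As in the earlier results, (c) restricts only the size of the errors, and the counterexamples below use the true parameters. Necessity therefore means that no weaker bound on these sizes is sufficient. A particular estimator can still behave well with larger errors, as Theorem \ref{thm:fixed} illustrates.

\begin{proof}
We first derive an expansion on $\Theta_\tau$. Since $N_0(\pm\tau)\to_Pe^{\mp\alpha\tau}$, the event $|t_0|\le\tau$ has probability tending to one. For $\theta\in\Theta_\tau$,
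\[
\sqrt{1-\tau}\,(|z|-\tau)\le D_\theta(z)\le\sqrt{1+\tau}\,(|z|+\tau).
\]
So on that event $|t_\theta|<3\tau$ for all $\theta\in\Theta_\tau$. Put $T_n=\sqrt k\,\tilde\Psi_0(0)+\lambda/(1-\rho)$. By \eqref{eq:sandwich} and Lemmas \ref{lem:mean} and \ref{lem:fluct}, on the same event,
\begin{equation}\label{eq:expansion}
\big|\sqrt k(H(\theta)-\gamma)-T_n+\sqrt kB_\theta\big|\le C\tau\sqrt k|m|^2+\Xi_n\quad\text{for all }\theta\in\Theta_\tau,
\end{equation}
where $\Xi_n$ does not depend on $\theta$ and $\|\Xi_n\|_{L^2}\le C\sqrt\tau$.

Take $\theta=(0,I)$, and let $n\to\infty$ and then $\tau\to0$. This gives $\sqrt k(H_0-\gamma)=T_n+o_P(1)$. By \eqref{eq:clt}, $H_0$ has the limit in (c). Hence (b) implies (c).

\emph{(a) implies (b).} Fix $\tau$. We have $r(d)\ge\tau k^{-1/4}$, $r(d^2)\ge\tau/\kappa_F$ and $\|\Delta\|_F\le\sqrt d\|\Delta\|_\op$. Therefore $\mathcal E_n\subset\Theta_\tau$ for all large $n$, except possibly when $*=\op$ and $\kappa_\op=\sqrt k$. For those $n$ we compare order statistics, as in \citet{HDI}, and obtain
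\[
|H(m,Q)-H(m,I)|\le\frac12\log\frac{1+\varepsilon_n}{1-\varepsilon_n}=o(k^{-1/2}),
\]
while $(m,I)\in\Theta_\tau$. In both cases $\sqrt kB_\theta\le C\sqrt k\delta_n^2\to0$. Thus \eqref{eq:expansion} gives, for every $y>0$,
\[
\limsup_{n\to\infty}P\Big(\sqrt k\sup_{\theta\in\mathcal E_n}|H(\theta)-H_0|>y\Big)\le C\tau/y^2 .
\]
Letting $\tau\to0$ proves (b).

\emph{(c) implies (a).} Suppose first that $k^{1/4}\delta_n\ge c_0>0$ along a subsequence. Along it, $\theta=(c_0k^{-1/4}e_1,I)$ lies in $\mathcal E_n$, and for each $\tau$ it eventually lies in $\Theta_\tau$. By \eqref{eq:expansion},
\[
\sqrt k(H(\theta)-\gamma)=T_n-c_0^2\,\frac{1+\alpha/d}{\alpha+2}+o_P(1).
\]
The shift is bounded away from zero, which contradicts (c).

Suppose next that $\kappa_*\varepsilon_n\ge c_0>0$ along a subsequence. Fix $\tau$ small enough for Lemma \ref{lem:bad}, with $2\sqrt\tau\le c_0$. In the notation of that lemma,
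\[
\kappa_Fr\le\sqrt\tau,\qquad\kappa_\op(r/\sqrt d+\eta)\le\kappa_Fr+\sqrt k\,\eta\le2\sqrt\tau .
\]
Hence $(0,I+\hat\Delta)\in\mathcal E_n$ along the subsequence. Take $\hat\mu=\mu$. Take $\hat\Sigma=\Sigma^{1/2}(I+\hat\Delta)^{-1}\Sigma^{1/2}$ if $n$ is in the subsequence and $H(0,I+\hat\Delta)<H_0$, and take $\hat\Sigma=\Sigma$ otherwise.

Then $\hat H\le H_0$ always. Along the subsequence, $\sqrt k(H_0-\hat H)\ge c\sqrt\tau$ with probability at least $c\sqrt\tau$. Since $\sqrt k(H_0-\gamma)$ is tight, the difference
\[
\E\arctan\big(\sqrt k(H_0-\gamma)\big)-\E\arctan\big(\sqrt k(\hat H-\gamma)\big)
\]
stays bounded away from zero there. The two statistics therefore cannot have the same limiting distribution, which again contradicts (c).

The last assertion follows by choosing sequences $\delta_n,\varepsilon_n$ that satisfy (a) and bound the errors with probability tending to one.
\end{proof}

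\end{document}
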